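# Group-Specific Feature Space Sharing Needs Nearly $T^{1/3}$ Rounds of Per-Task Solves at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Task Multiple Kernel Learning (MT-MKL) is commonly trained in rounds, in each of which the tasks are solved separately and in parallel. We study the number of rounds for the model of Yousefi, Georgiopoulos and Anagnostopoulos, which couples $T$ tasks through the pairwise Euclidean distances between their $M$-dimensional kernel weight vectors. If the tasks are independent, or if they all share one kernel, about $M$ rounds suffice up to a logarithmic factor. We show that the intermediate case is much harder. For every $\delta\in(0,1/3)$ and infinitely many $T$, there are instances with $\mathrm{polylog}(T)$ kernels and samples per task on which accuracy $e^{-\log^2T}$ requires $T^{1/3-\delta}$ rounds. With at most $T^\delta$ kernels, the same holds at inverse polynomial accuracy. The bound applies to every randomized algorithm that accesses the data only by solving polynomially many convexly regularized single-task problems per round, with kernel weights on the simplex. A standard path-following argument gives $\sqrt{TM}$ rounds up to a logarithmic factor, so in the polylogarithmic regime the optimal exponent of $T$ lies between $1/3$ and $1/2$.

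## 1 Introduction

Most Multiple Kernel Learning (MKL) algorithms are built around an existing Support Vector Machine (SVM) solver: they train an SVM, inspect its solution and update the kernel weights [2, 3]. In the multi-task setting, this design allows every task to be trained on its own machine.

Yousefi et al. [1] apply it to a model in which groups of tasks may share a feature space. The groups are induced by a penalty on all pairwise differences of kernel weights. They observe that, when the tasks are distributed, one iteration of their method costs $\mathcal O(n^3+KM)$, where $n$ is the number of samples per task and $K$ is the number of inner iterations. The number of tasks does not appear in this expression. However, they do not bound the number of outer iterations, and one may ask whether some better update of the kernel weights makes that number nearly independent of $T$ as well.

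There are two reasons to hope so. First, at both extremes of the model, independent tasks and a single common kernel, cutting-plane methods need about $M\log(1/\epsilon)$ rounds for accuracy $\epsilon$. Second, Dong et al. [5] minimize a sum of $T$ convex functions of $M$ variables each with $\tilde{\mathcal O}(TM)$ subgradient calls, which is only $\tilde{\mathcal O}(M)$ calls per function on average; see also [6]. Their calls, however, are chosen one after another.

The published lower bounds that we know of do not decide the question. Classical black-box bounds [4], and their extension to sums in [5], amount to $\Omega(M\log(1/\epsilon))$ calls per function. Bounds for distributed learning [7], and for personalized federated learning with a quadratic coupling [8, 9], rely on functions whose dimension is at least of the order of the number of rounds. The same is true of bounds for parallel optimization [10, 11]. Hence none of them excludes a number of rounds that is polynomial in $M$, $\log T$ and $\log(1/\epsilon)$.

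In this paper we exclude such a bound. Our instances need nearly $T^{1/3}$ rounds, although $M$, $n$ and $\log(1/\epsilon)$ are all polylogarithmic in $T$. They are ordinary training sets with linear kernels. The penalty is exactly that of [1], with the same weight on every pair of tasks, so the construction has no freedom to choose an interaction graph. The algorithm may be randomized, and within a round each task may adaptively solve polynomially many complete single-task MKL problems.

The proof builds a chain of random keys, of which only one can be discovered per round. That principle, and the accompanying simulation argument, are standard [10, 11, 12]. We add two ingredients. The first is a recursive arrangement of tasks that carries a signal along a chain far longer than the dimension, while amplifying errors only polynomially. The second is a way of making the uniform penalty enforce the nested groups that this arrangement requires.

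Section 2 states the problem and the class of algorithms. Section 3 constructs the instances. Section 4 gives the lower bound and compares it with upper bounds, and Section 5 concludes. All proofs are in the Supplementary Materials.

**Notation:** We write $\mathbb N_S\triangleq\{1,\dots,S\}$, use a prime for transposition, and use $\succeq$ for the component-wise order. The all-ones vector is $\mathbf 1$, and $\Delta\triangleq\{\theta\in\mathbb R^M:\theta\succeq0,\ \mathbf 1'\theta=1\}$. Logarithms are natural.

## 2 Formulation

There are $T$ binary classification tasks with $n$ samples each, and $M\ge2$ base kernels. Task $t$ has labels $y_t\in\{\pm1\}^n$ and kernel matrices $K_t^1,\dots,K_t^M$. With $Y_t\triangleq\mathrm{diag}(y_t)$, the optimal value of its SVM under kernel weights $\theta$ is

$$
J_t(\theta)\triangleq\max\Big\{\mathbf 1'\alpha-\frac12\sum_{m=1}^M\theta^m\,\alpha'Y_tK_t^mY_t\alpha\ :\ 0\preceq\alpha\preceq C\mathbf 1,\ y_t'\alpha=0\Big\}.\tag{1}
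$$

This function is convex, continuous and non-increasing in each coordinate, and its values lie in $[0,nC]$. The training problem of [1] is to minimize

$$
F(\theta_1,\dots,\theta_T)\triangleq\sum_{t=1}^TJ_t(\theta_t)+\lambda\sum_{s<t}\|\theta_s-\theta_t\|_2\tag{2}
$$

subject to $\theta_t\succeq0$ and $\|\theta_t\|_1\le1$. On this set, the orthogonal projection $\theta\mapsto\theta+(1-\mathbf 1'\theta)\mathbf 1/M$ decreases no coordinate and increases no distance. It therefore does not increase $F$, and we may take $\theta_t\in\Delta$. A point is *$\epsilon$-optimal* if its value exceeds the minimum by at most $\epsilon$.

**Calls.** A *call* to task $t$ specifies a closed proper convex function $\chi:\Delta\to\mathbb R\cup\{+\infty\}$. Its answer consists of

- the least-norm minimizer $\theta$ of $J_t+\chi$ over $\Delta$, together with $J_t(\theta)$;
- the least-norm maximizer $\alpha$ in (1) at this $\theta$;
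- the support vectors, that is, the labeled samples with $\alpha_i>0$.

If $\chi$ is the indicator of a point, a call is an ordinary SVM training, and its answer determines the classifier and a subgradient of $J_t$. Linear and quadratic choices of $\chi$ give the local steps of dual decomposition and of proximal methods.

**Rounds.** In a *round*, the machine of each task makes at most $Q$ calls to that task. Each call may depend on all answers from earlier rounds and on the same machine's earlier answers in the current round. At the end of the round, all answers are shared. The algorithm may use randomness and unlimited computation, and it knows $T,M,n,C,\lambda$ and the kernel functions. Calls are its only access to the samples. We refer to it as a *$Q$-call algorithm*. The alternating scheme of [1], with its iterates on $\Delta$, has $Q=1$.

Some normalization of the weights in a call is needed for the question to be meaningful. As $\theta\to0$, every sample of a balanced training set becomes a support vector, so a single answer would contain the whole set.

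## 3 The Proposed Hard Instances

Fix integers $L\ge2$, $D\ge1$ and $H\ge1$, and put

$$
A\triangleq12L,\qquad S\triangleq36LH,\qquad B\triangleq LSA=432L^3H,\qquad d\triangleq DB,
$$

$$
T\triangleq1+B+\dots+B^D,\qquad M\triangleq d+2,\qquad\beta\triangleq\frac1{3L},\qquad\gamma\triangleq\frac1T.
$$

Note that $d\le T$. We first describe a system of linear inequalities on a tree, and then convert it into an instance of (2).

### 3.1 A Tree of Tasks

Let $\mathcal B\triangleq\mathbb N_L\times\mathbb N_S\times\mathbb N_A$. The tasks are the strings $t=(c_1,\dots,c_l)$ with $0\le l\le D$ and $c_k=(i_k,j_k,a_k)\in\mathcal B$. We write $|t|=l$, denote the prefix of length $k$ by $t|k$, and denote the empty string by $\emptyset$.

Each task has its own variable $z=(z^1,\dots,z^D)\in\mathbb R^d$, whose blocks $z^k$ are indexed by $\mathcal B$. The intention is that tasks with a common prefix of length $k-1$ share block $k$. The *scales* of task $t$ are

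$$
\omega_t^0(z)\triangleq1,\qquad\omega_t^k(z)\triangleq z^k_{c_k}\quad(1\le k\le|t|),\qquad\omega_t^k(z)\triangleq0\quad(k>|t|).
$$

Let $Z_t$ be the polytope defined by

$$
-z^k_{i,j,a}\le0,\qquad\sum_{a=1}^Az^k_{i,j,a}-\omega_t^{k-1}(z)\le0\tag{3}
$$

for all $k\in\mathbb N_D$ and all indices $i,j,a$. Let $v_t(z)$ be the maximum of zero and all left-hand sides in (3). These objects involve no randomness.

### 3.2 Keys and Links

A *word* is a string over $\mathbb N_L$ of length at most $D$, and the word of task $t$ is $(i_1,\dots,i_{|t|})$. List the words in lexicographic order, with each word preceding its extensions. Let $\tau(w)$ be the position of $w$, starting from $0$ for the empty word, and let $w^+$ be the successor of $w$. The one-letter word $(L)$ has position

$$
\tau((L))=1+(L-1)(1+L+\dots+L^{D-1})=L^D.\tag{4}
$$

Every non-empty word $w$ receives an independent, uniformly random *key* $\kappa_w:\mathbb N_S\to\mathbb N_A$. If $w$ has length $l$ and last letter $i$, its *signal* is

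$$
X_w(z)\triangleq\frac1S\sum_{j=1}^Sz^l_{i,j,\kappa_w(j)}.
$$

A task is *active* if $a_k=\kappa_{(i_1,\dots,i_k)}(j_k)$ for all $k\le|t|$. In particular, $\emptyset$ is active. Put $\tilde X_\emptyset\triangleq1$ and, for a non-empty task $t$ with word $w$,

$$
\tilde X_t\triangleq X_w-\beta\big(\omega_t^{|t|-1}-X_w\big).
$$

The *link* of a task $t$ with word $w$ is the affine function

$$
h_t\triangleq\begin{cases}\tilde X_t-X_{w^+}&\text{if $t$ is active and $w$ is not the last word,}\\0&\text{otherwise.}\end{cases}\tag{5}
$$

Its linear part has $\ell_1$-norm at most $2+2\beta\le3$, and it involves only the blocks $k\le|t|+1$.

The inequality $h_t\le0$ passes the signal from $w$ to $w^+$. Owing to the term with $\beta$, it holds automatically at every point of $Z_t$ that is poorly correlated with $\kappa_w$, and this keeps it hidden. The price is that each link multiplies a deficit in the signal by $1+\beta$, so a plain chain of such links would be useful only up to a length of about $L$. The tree removes this limit. Deficits inside a subtree are measured against the scale of that subtree, and the scales of the active subtrees average exactly to the signal one level above.

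### 3.3 Kernel Weights and Training Samples

Set

$$
\sigma\triangleq T^{-5},\quad\lambda_0\triangleq\sigma^{-4D-1},\quad\Gamma\triangleq\sigma^{-4D-2},\quad\eta\triangleq\sigma\Gamma^{-2},\quad\lambda\triangleq\eta\lambda_0,\quad C\triangleq1.
$$

Let the columns of $U\in\mathbb R^{M\times(M-1)}$ form an orthonormal basis of $\mathbf 1^\perp$. Define the linear coordinates $p(\theta)\in\mathbb R$ and $z(\theta)\in\mathbb R^d$ of $\theta\in\Delta$ by

$$
\theta=\frac{\mathbf 1}M+U\big(p,\ \sigma^{2D+1}z^1,\ \sigma^{2D+2}z^2,\ \dots,\ \sigma^{3D}z^D\big).\tag{6}
$$

Fix a bijection $\iota:\mathcal B\to\mathbb N_B$, and give task $t$ the *address* $p_t\triangleq\sum_{k\le|t|}\iota(c_k)\sigma^{2k}$. Define

$$
\phi_t(z)\triangleq\max\{3d\,v_t(z),\ h_t(z)-\gamma\},\qquad f_t(\theta)\triangleq\lambda_0T\,|p(\theta)-p_t|+\phi_t(z(\theta)).\tag{7}
$$

The first term of $f_t$ holds each task at its address. The closer two addresses are, the more strongly the Euclidean penalty resists differences in the remaining coordinates. This is what produces the nested groups.

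Expanding the absolute value and the maxima writes $f_t$ as a maximum of $2(d+DLS+2)$ affine *pieces*. We list last the two pieces that contain $h_t$. On $\Delta$, each piece equals $g'\theta$, where $g$ lists its values at the vertices. Since $|p|\le1$ and $\|z\|_\infty\le\sigma^{-3D}$ on $\Delta$, we have

$$
\|g\|_\infty\le2T\lambda_0+3T^2\sigma^{-3D}\le\Gamma.
$$

For every piece $g$, task $t$ receives the two labeled samples

$$
(\mathbf 1-\eta g,\ +1)\qquad\text{and}\qquad(-\mathbf 1+\eta g,\ -1).\tag{8}
$$

The base kernels on $\mathbb R^M$ are $k_m(x,\tilde x)\triangleq x_m\tilde x_m$. Every task has $n=4(d+DLS+2)\le8M$ samples, and only the last four can depend on the keys.

## 4 Lower Bound on the Number of Rounds

**Theorem 1.** *Let $L\ge2$ and $D,H,Q\ge1$ be integers, and draw an instance of (2) as in Section 3. Any $Q$-call algorithm that uses fewer than $L^D$ rounds outputs a $T^{-70D}$-optimal point with probability at most $T^2Qe^{-H}$. The probability is over the keys and the randomness of the algorithm.*

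The number of kernels grows linearly with $D$, whereas the number of rounds grows exponentially. Two choices of the parameters give the following.

**Corollary 1.** *Fix $\delta\in(0,1/3)$ and $c\ge0$. In each of the regimes*

1. *$M\le T^\delta$ and $\epsilon=T^{-70\lceil2/\delta\rceil}$,*
2. *$M\le(\log T)^{3\lceil1/\delta\rceil+3}$ and $\epsilon=e^{-\log^2T}$,*

*there are, for infinitely many $T$, random instances with $n\le8M$, $C=1$ and $0<\lambda\le1$ that have the following property. Every $T^c$-call algorithm with at most $T^{1/3-\delta}$ rounds outputs an $\epsilon$-optimal point with probability at most $1/T$.*

For comparison we record two upper bounds, for which we claim no new ideas. The first is the center-of-gravity method. The second combines the entropic barrier [15, 16] with proximal path following [14, 17]; the use of such barriers for sums of black-box functions is discussed in [5].

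**Proposition 1.** *Consider any instance of (2) and any $\epsilon>0$.*

*(a) If $\lambda=0$, or if all $\theta_t$ are constrained to be equal, a deterministic $1$-call algorithm finds an $\epsilon$-optimal point in $\mathcal O(M\log(2+TnC/\epsilon))$ rounds.*

*(b) Let $\lambda\ge0$ and $\ell\triangleq\log\big(TM(2+(nC+\lambda)/\epsilon)\big)$. A randomized $\mathrm{poly}(T,M,\ell)$-call algorithm finds an $\epsilon$-optimal point in $\mathcal O(\sqrt{TM}\,\ell)$ rounds, with probability at least $2/3$.*

In the second regime of Corollary 1, the two baselines of [1], independent tasks and a common feature space, are thus trained in $\mathrm{polylog}(T)$ rounds. On the same data, group-specific sharing needs more than $T^{1/3-\delta}$ rounds, while $T^{1/2}\,\mathrm{polylog}(T)$ rounds suffice.

## 5 Conclusions

The cost of one distributed round for the model of [1] may be independent of the number of tasks, but at high accuracy the number of rounds cannot be. For algorithms built on single-task solvers, neither a better update of the kernel weights nor polynomially many local solves per round removes a factor of nearly $T^{1/3}$ in the worst case.

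The result does not concern moderate accuracy, typical data, or methods that read the samples directly. It also needs $M$ to grow, if only polylogarithmically. We leave open the exact exponent between $1/3$ and $1/2$, and the case of a fixed number of kernels.

## Supplementary Materials

The proof of Theorem 1 rests on four lemmas. The first uses the nearest-point form of the SVM [13].

**Lemma 1.** *Let $\mathcal G$ be a finite non-empty list of vectors with $\|g\|_\infty\le\Gamma$, and let $f(\theta)\triangleq\max_{g\in\mathcal G}g'\theta$. Let $J$ be the value (1) for the samples (8). Then, for every $\theta\in\Delta$,*

$$
\big|J(\theta)-\tfrac12-\eta f(\theta)\big|\le3\eta\sigma.
$$

*Moreover, every maximizer $\alpha$ vanishes on the samples of any $g$ with $g'\theta\le f(\theta)-\gamma$.*

*Proof.* Write $\langle x,\tilde x\rangle_\theta\triangleq\sum_m\theta^mx_m\tilde x_m$ and $\xi\triangleq\eta\Gamma\le1/10$. The objective in (1) is $\mathbf 1'\alpha-\frac12\|\sum_i\alpha_i(\mathbf 1-\eta g_i)\|_\theta^2$, where $g_i$ is the vector that generates sample $i$. Put

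$$
\mu\triangleq\min_{g\in\mathrm{conv}\,\mathcal G}\|\mathbf 1-\eta g\|_\theta^2\ge(1-\xi)^2.
$$

Over all $\alpha\succeq0$, the maximum of the objective is $1/(2\mu)$. It is attained exactly when $\mu\alpha$ is a vector of convex weights that attains $\mu$. Splitting each weight equally between its two samples gives $y'\alpha=0$ and $\alpha_i\le1/(2\mu)\le C$. Hence $J(\theta)=1/(2\mu)$, and every maximizer in (1) comes from such optimal convex weights.

Expanding the square gives $1-\mu=2\eta f(\theta)-r$ with $0\le r\le\xi^2$. Therefore

$$
J(\theta)=\frac12+\eta f(\theta)-\frac r2+\frac{(1-\mu)^2}{2\mu}.
$$

Since $|1-\mu|\le2.1\xi$ and $\mu\ge0.81$, the last two terms sum to at most $3\xi^2=3\eta\sigma$ in absolute value.

Finally, let $\bar g$ be an optimal convex combination. By first-order optimality, every $g$ with positive weight maximizes $\langle g,\mathbf 1-\eta\bar g\rangle_\theta$ over $\mathcal G$. This quantity differs from $g'\theta$ by at most $\eta\Gamma^2=\sigma$. Thus $g'\theta\ge f(\theta)-2\sigma>f(\theta)-\gamma$. ∎

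**Lemma 2.** *For each task $t$ there is a map $\Pi_t:\mathbb R^d\to Z_t$, independent of the keys, with $\|z-\Pi_tz\|_\infty\le d\,v_t(z)$. Moreover, for every fixed $\bar z\in Z_t$ and every word $w$ of length $l\ge1$,*

$$
\Pr\Big[X_w(\bar z)>\tfrac\beta2\,\omega_t^{l-1}(\bar z)\Big]\le e^{-H}.\tag{9}
$$

*Proof.* Put $v=v_t(z)$, and repair the blocks in order. Suppose that the entries of the blocks before $k$ have changed by at most $(k-1)Bv$, and let $\bar\omega\ge0$ be the resulting value of $\omega_t^{k-1}$. Replace the negative entries of $z^k$ by zero. Each sum over $a$ then exceeds $\bar\omega$ by at most $(k-1)Bv+(A+1)v$. Wherever a sum exceeds $\bar\omega$, scale its entries down so that it equals $\bar\omega$. No entry has changed by more than $(k-1)Bv+(A+2)v\le kBv$, which proves the first claim.

For (9), let $\omega=\omega_t^{l-1}(\bar z)$. If $\omega=0$, then block $l$ vanishes and the event is empty. Otherwise $SX_w(\bar z)/\omega$ is a sum of $S$ independent variables in $[0,1]$, with total mean at most $S/A=3H$. By the Chernoff bound, it exceeds $6H=S\beta/2$ with probability at most $e^{-H}$. ∎

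The next lemma shows that the signal survives the whole chain.

**Lemma 3.** *Fix the keys. Suppose that vectors $z_t\in\mathbb R^d$, one for each task, satisfy*

$$
h_t(z_t)\le2\gamma,\qquad\big\|z_t^k-z_{t|k-1}^k\big\|_\infty\le\gamma\quad\text{for }1\le k\le\min\{|t|+1,D\}.\tag{10}
$$

*Then $X_{(L)}(z_\emptyset)\ge3/4$.*

*Proof.* Simultaneously replace every block $z_t^k$ that occurs in (10) by $z^k_{t|k-1}$. This leaves $z_\emptyset$ unchanged. Afterwards $h_t(z_t)\le5\gamma$, and a task of length $l<D$ agrees with its children on blocks $1,\dots,l+1$.

Define $\rho_D\triangleq1$, $\rho_l\triangleq(1+\beta\rho_{l+1})^L$ and $E_l\triangleq5\gamma(3L)^{D-l}$. By induction, $1\le\rho_l\le e^{2/3}<2$. For a non-empty word $w$ whose first letter is less than $L$, let $w^\to$ be the first later word that does not extend $w$. It is no longer than $w$. We claim that every active task $t$ of length $l\ge1$ with such a word $w$ satisfies, at $z_t$,

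$$
\omega_t^l-X_{w^\to}\le\rho_l\big(\omega_t^l-\tilde X_t\big)+E_l.\tag{11}
$$

For $l=D$ we have $w^\to=w^+$, and (11) is the inequality $h_t\le5\gamma$.

Let $l<D$, and assume the claim for length $l+1$. Evaluating at $z_t$, put $\omega=\omega_t^l$, $x_i=X_{wi}$ for $i\in\mathbb N_L$, and $x_{L+1}=X_{w^\to}$. Fix $i$, and consider the $S$ active children $s=\big(t,(i,j,\kappa_{wi}(j))\big)$, $j\in\mathbb N_S$. Each of them has

$$
\tilde X_s=x_i-\beta(\omega-x_i),\qquad X_{(wi)^\to}=x_{i+1}.
$$

By the definition of $X_{wi}$, their scales $\omega_s^{l+1}$ average exactly to $x_i$. Averaging (11) over these children therefore gives $x_i-x_{i+1}\le\rho_{l+1}\beta(\omega-x_i)+E_{l+1}$, that is,

$$
\omega-x_{i+1}\le(1+\beta\rho_{l+1})(\omega-x_i)+E_{l+1}.\tag{12}
$$

Since $w^+=w1$, the link of $t$ gives $\omega-x_1\le\omega-\tilde X_t+5\gamma$. Applying (12) for $i=1,\dots,L$ yields

$$
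\omega-x_{L+1}\le\rho_l(\omega-\tilde X_t)+10\gamma+2LE_{l+1}.
$$

As $10\gamma\le LE_{l+1}$, this proves (11).

At the root we have $\omega=1$ and $1-x_1\le5\gamma$, and the derivation of (12) remains valid for $i<L$. Hence $1-x_L\le10\gamma+2LE_1\le E_0=5(3L)^D/T\le1/4$. ∎

The last lemma shows that the uniform penalty enforces the intended sharing.

**Lemma 4.** *Fix the keys. If $(\theta_t)\in\Delta^T$ is $T^{-70D}$-optimal, then the vectors $z_t\triangleq z(\theta_t)$ satisfy $\phi_t(z_t)\le\gamma$ and (10).*

*Proof.* Define

$$
\Phi\triangleq\sum_tf_t(\theta_t)+\lambda_0\sum_{s<t}\|\theta_s-\theta_t\|_2,\qquad\Phi_0\triangleq\lambda_0\sum_{s<t}|p_s-p_t|.
$$

By Lemma 1, $|F-T/2-\eta\Phi|\le3T\eta\sigma$ on $\Delta^T$.

Consider distinct tasks $s,t$ whose longest common prefix has length $l-1$, so that $l\in\mathbb N_D$. Put

$$
a\triangleq|p_s-p_t|,\qquad b^2\triangleq\sum_{k=1}^D\sigma^{4D+2k}\|z_s^k-z_t^k\|_2^2,\qquad e_{st}\triangleq\lambda_0\big(\sqrt{a^2+b^2}-a\big)\ge0.
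$$

The two addresses first differ in digit $l$, where a missing digit counts as zero. Hence $\sigma^{2l}/2\le a\le2B\sigma^{2l}$. By (6) and the triangle inequality,

$$
\|\theta_s-\theta_t\|_2\ge\sqrt{a^2+b^2}-|p(\theta_s)-p_s|-|p(\theta_t)-p_t|.
$$

Each task belongs to fewer than $T$ pairs, so the first term of $f_t$ absorbs the subtracted terms. Thus, at every point of $\Delta^T$,

$$
\Phi\ge\Phi_0+\sum_t\phi_t(z_t)+\sum_{s<t}e_{st},\tag{13}
$$

with equality when every task is at its address.

*A good point.* For $k\le\min\{|t|+1,D\}$, let entry $c$ of $z_t^k$ be $1$ if the task $(t|k-1,\,c)$ is active, and $0$ otherwise. Let the remaining blocks be zero. Then $z_t\in Z_t$. For an active task, every signal and scale that occurs in (5) equals $1$. Hence $h_t(z_t)=0$ and $\phi_t(z_t)=0$ for all tasks.

Define $\theta_t$ from $(p_t,z_t)$ by (6). It lies within distance $3T\sigma^2\le1/M$ of $\mathbf 1/M$, and so it belongs to $\Delta$. A pair $s,t$ as above agrees on blocks $1,\dots,l$, which gives

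$$
e_{st}\le\frac{\lambda_0b^2}{2a}\le\frac{\lambda_0\,d\,\sigma^{4D+2l+2}}{\sigma^{2l}}=d\sigma.
$$

Therefore $\min\Phi\le\Phi_0+T^3\sigma$.

*Nearly optimal points.* We have $T^{-70D}\le T^{-40D-30}=\eta\sigma$. Hence a $T^{-70D}$-optimal point satisfies

$$
\Phi\le\Phi_0+(T^3+6T+1)\sigma\le\Phi_0+\gamma.
$$

All summands in (13) are non-negative, so $\phi_t(z_t)\le\gamma$ and $e_{st}\le\gamma$. The first of these bounds gives $h_t(z_t)\le2\gamma$.

Now suppose that $\|z_s^l-z_t^l\|_\infty>\gamma$ for a pair as above. Then $b\ge b_0\triangleq\gamma\sigma^{2D+l}$. Since $b_0\le a$,

$$
e_{st}\ge\frac{\lambda_0b_0^2}{3a}\ge\frac{\gamma^2}{6B\sigma}>\gamma,
$$

which is a contradiction. Taking $s=t|k-1$ and $l=k$ gives the second part of (10) for $k\le|t|$. For $k=|t|+1$ it is trivial. ∎

### Proof of Theorem 1

It suffices to treat deterministic algorithms, since we may condition on the algorithm's randomness. Let the algorithm use $R<L^D$ rounds. If it is undefined on some sequences of answers, extend it arbitrarily within its budget.

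The *blank version* of a task is obtained by replacing $h_t$ with $0$. It does not depend on the keys. For a non-empty task $t$ with word $w$, we say that $\theta$ *exposes* $t$ if the event in (9) holds for $\bar z=\Pi_tz(\theta)$.

*Step 1: if the blank version answers a call with a point $\theta$ that does not expose $t$, then the true task gives the same answer.*

The point $\bar z$ is non-negative and satisfies $X_w(\bar z)\le\frac\beta2\omega_t^{|t|-1}(\bar z)$. By (5), this implies $h_t(\bar z)\le0$. Lemma 2 then gives

$$
h_t(z(\theta))\le3\|z(\theta)-\bar z\|_\infty\le3d\,v_t(z(\theta)).
$$

Thus, at $\theta$, the two pieces that contain $h_t$ are at most $f_t(\theta)-\gamma$. By Lemma 1, all maximizers in (1) vanish on the last four samples. In the blank version, the same holds at every point of $\Delta$. So at $\theta$ the two versions have the same value, the same maximizers and the same support vectors.

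Adding samples cannot decrease (1), so the true $J_t$ is at least the blank $J_t$ everywhere on $\Delta$. The minimizers of the true $J_t+\chi$ therefore form a subset of the blank minimizers, and this subset contains $\theta$. Its least-norm element is again $\theta$.

*Step 2: a reference run.*

Run the algorithm with the following answers. In round $r$, a task with word $w$ uses its true samples if $\tau(w)<r$, and its blank version otherwise.

The true samples of such a task depend only on the keys of the prefixes of $w$ and on $\kappa_{w^+}$. All these words have position at most $\tau(w)+1$. By induction, the answers of the first $r$ rounds depend only on the keys at positions at most $r$.

Consider a call in round $r$ to a task with $\tau(w)\ge r$. The call is determined by the earlier rounds and by blank answers. The point that it returns is therefore independent of $\kappa_w$, and by (9) it exposes the task with probability at most $e^{-H}$. There are at most $TQR$ such calls. If none of them exposes its task, then Step 1 shows, call by call, that the actual run coincides with the reference run.

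*Step 3: the output.*

Let $(\theta_t)$ be the output of the reference run, and put $\bar z=\Pi_\emptyset z(\theta_\emptyset)$. By (4) and $R<L^D$, this point is independent of $\kappa_{(L)}$. If the output is $T^{-70D}$-optimal, then Lemmas 3 and 4 give $X_{(L)}(z(\theta_\emptyset))\ge3/4$ and $d\,v_\emptyset(z(\theta_\emptyset))\le\gamma/3$. By Lemma 2,

$$
X_{(L)}(\bar z)\ge\frac34-\frac\gamma3>\frac\beta2.
$$

By (9), this event has probability at most $e^{-H}$.

Altogether, the actual run succeeds with probability at most $(TQR+1)e^{-H}\le T^2Qe^{-H}$. ∎

### Proof of Corollary 1

We use $B^D\le T\le2B^D$.

For the first regime, take $D=\lceil2/\delta\rceil$ and $H=\lceil\log^2L\rceil$, and let $L\to\infty$. Then $\log T=(3+o(1))D\log L$. Hence $L^D=T^{1/3-o(1)}$ and, eventually, $M=T^{1/D+o(1)}\le T^\delta$.

For the second regime, take $k=\lceil1/\delta\rceil$, $L=D^k$ and $H=D^2$, and let $D\to\infty$. Then $\log T=(3k+2+o(1))D\log D$, so

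$$
\frac{\log L^D}{\log T}\to\frac k{3k+2}>\frac13-\delta.
$$

For large $D$ we also have $M=432D^{3k+3}+2\le(\log T)^{3k+3}$ and $e^{-\log^2T}\le T^{-70D}$.

In both regimes $H/\log T\to\infty$, so the bound $T^{2+c}e^{-H}$ of Theorem 1 is eventually below $1/T$. Finally, $\lambda=\sigma^{4D+4}\le1$. ∎

### Proof of Proposition 1

(a) Consider a continuous convex function with values in $[-V,V]$ on a convex body in $\mathbb R^m$. After $k$ evaluations of a value and a subgradient, the center-of-gravity method has error at most $2V(1-1/e)^{k/m}$ [19, Theorem 2.1]. Apply it on $\Delta$, either to each $J_t$ separately with accuracy $\epsilon/T$, or to $\sum_tJ_t$.

(b) Identify the affine hull of $\Delta$ isometrically with $\mathbb R^{M-1}$, and define

$$
\mathcal K_t\triangleq\{(\theta,r):\theta\in\Delta,\ J_t(\theta)/(nC)\le r\le2\},\qquad\mathcal K\triangleq\prod_t\mathcal K_t\subset\mathbb R^\nu,\qquad\nu\triangleq TM.
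$$

One call decides membership in $\mathcal K_t$, and $\Delta\times[1,2]\subseteq\mathcal K_t\subseteq\Delta\times[0,2]$. It suffices to minimize over $\mathcal K$ the known convex function

$$
G(x)\triangleq nC\sum_tr_t+\lambda\sum_{s<t}\|\theta_s-\theta_t\|_2,
$$

which is Lipschitz on $\mathbb R^\nu$ with constant $\Lambda\triangleq T^2(nC+\lambda)$.

Let $m(y)$ and $\Sigma(y)$ be the mean and covariance of the density proportional to $e^{y'x}$ on $\mathcal K$. Write $\|u\|_y^2\triangleq u'\Sigma(y)u$, and let $\|\cdot\|_y^*$ be the dual norm. The log-partition function is self-concordant, and its conjugate is a $\nu$-self-concordant barrier for $\mathcal K$ [15, 16]. We use the following standard consequences [14].

1. We have $\|y\|_y\le\sqrt\nu$, and $y'(x-m(y))\le\nu$ for all $x\in\mathcal K$. If $\|x-m(y)\|_y^*<1$, then $x\in\mathcal K$.
2. If $b=\|u\|_y\le1/2$, then the norms at $y$ and at $y+u$ agree within a factor of $2$. Moreover, $\|m(y+u)-m(y)-\Sigma(y)u\|_y^*\le2b^2$, and hence $\|m(y+u)-m(y)\|_y^*\le2b$.

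Let $c=10^{-3}$. Assume for the moment that, for a given $y$, one round provides estimates with

$$
\|\hat m-m(y)\|_y^*\le c^2,\qquad\big|u'(\hat\Sigma-\Sigma(y))u\big|\le c\|u\|_y^2\quad\text{for all }u.\tag{14}
$$

We maintain $x$, $y$ and $\mu>0$ such that

$$
-y\in\mu\,\partial G(x),\qquad\|x-m(y)\|_y^*\le c.\tag{15}
$$

To start, let $x$ be the estimate of $m(0)$, let $\mu=c^2/(3\sqrt T\Lambda)$, and take any $y\in-\mu\,\partial G(x)$. The diameter of $\mathcal K$ is at most $3\sqrt T$, so $\|y\|_0\le c^2$, and fact 2 gives (15).

In each step, first multiply $y$ and $\mu$ by $1+c/\sqrt\nu$. The inclusion in (15) is preserved, and by facts 1 and 2 the residual $\|x-m(y)\|_y^*$ is now at most $6c$. Obtain (14) at this $y$, and compute

$$
x^+\triangleq\arg\min_{\tilde x\in\mathbb R^\nu}\Big\{\mu G(\tilde x)+y'\tilde x+\tfrac12(\tilde x-\hat m)'\hat\Sigma^{-1}(\tilde x-\hat m)\Big\},\qquad u\triangleq\hat\Sigma^{-1}(x^+-\hat m).
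$$

Then $y^+\triangleq y+u$ satisfies $-y^+\in\mu\,\partial G(x^+)$. Monotonicity of $\partial G$ gives $u'(x^+-x)\le0$, that is, $u'\hat\Sigma u\le u'(x-\hat m)$. Hence $\|u\|_y\le(6c+c^2)/(1-c)\le7c$. Since $x^+=\hat m+\hat\Sigma u$, fact 2 and (14) yield

$$
\|x^+-m(y^+)\|_{y^+}^*\le2(c^2+7c^2+98c^2)\le c.
$$

This restores (15).

By (15) and fact 1, we have $x\in\mathcal K$, and every $x^*\in\mathcal K$ satisfies $\mu(G(x)-G(x^*))\le y'(x^*-x)\le2\nu$. We stop once $\mu\ge2\nu/\epsilon$, which takes $\mathcal O(\sqrt\nu\,\ell)$ steps.

It remains to obtain (14). The density is a product over the tasks, so each machine can sample its own factor. Consider a convex body in $\mathbb R^M$ of bounded diameter that contains a known ball of radius $1/\mathrm{poly}(M)$. The density proportional to $e^{y_t'x}$ on it can be sampled within total variation distance $\zeta$ using $\mathrm{poly}(M,\log(2+\|y_t\|_2),1/\zeta)$ membership queries [18]. In our case $\|y\|_2\le\mu\Lambda=e^{\mathcal O(\ell)}$. One-dimensional marginals of log-concave densities have bounded kurtosis. By Chebyshev's inequality, the block-wise empirical means and covariances of $\mathrm{poly}(T,M,\ell)$ samples therefore satisfy (14) in all steps with probability at least $5/6$. Taking $\zeta=1/\mathrm{poly}(T,M,\ell)$ small enough costs at most a further $1/6$. ∎
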